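# Approximating Optimal Binary Decision Trees with Economies of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give nearly matching upper and lower bounds on approximating the decision tree (DT) problem when a test applied to $s$ items costs $s^p$. An instance consists of $n$ items and a set of binary tests, and a solution is a tree of tests that identifies every item. The case $p=0$ is tree size, which is the same for all solutions. The case $p=1$ is total external path length, for which Adler and Heeringa showed that the greedy algorithm is a $(\ln n+1)$-approximation. For every fixed $0<p<1$, their theorem implies a ratio of $O(n^{p(1-p)}\log n)$. We show that no polynomial-time algorithm achieves $n^{p(1-p)-\epsilon}$ unless **FPT=W[2]**. Under the same assumption, the best exponent is $1-p$ when tests have weights, and it is $\min\{\beta,1-\beta\}$ for minimizing the size of a tree whose leaves may hold $\lfloor n^\beta\rfloor$ items, for fixed rational $0<\beta<1$. For fixed $p>1$ and unit weights, the approximation threshold is the constant $(1+1/p)^{p+1}$ unless **P=NP**.

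## 1 Introduction

We study how the approximability of the decision tree problem depends on the way a tree is measured. An instance of DT is a set $X$ of $n$ items together with a set of binary tests, such that every two items disagree on some test. A solution is a binary tree with a test at each internal node and one item at each leaf. Identify each node $S$ with the set of items that reach it. Summing over internal nodes, the total external path length is $\sum_S|S|$, and the number of internal nodes is $\sum_S 1$. Both are special cases of

$$\mathcal C=\sum_S\varphi(|S|).$$

We call the problem of minimizing this cost $\mathrm{DT}_\varphi$, and we write $\mathrm{DT}_p$ when $\varphi(s)=s^p$. Here $\varphi(s)$ is the price of running one test on a batch of $s$ items, so a concave $\varphi$ models economies of scale. When tests have weights, the term for $S$ is multiplied by the weight $w(S)$ of its test.

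Adler and Heeringa [1] proved that a greedy algorithm approximates $\mathrm{DT}_1$ within $\ln n+1$, with or without weights. They contrasted this with the consistent decision tree problem ConDT, which has labeled examples and is very hard to approximate under either measure [1, 2, 14]. Since DT is trivial under tree size and has a logarithmic approximation under path length, they attributed the difference between the two problems to their inputs and outputs rather than to the measure. One might therefore expect their guarantee to extend to the measures between size and path length.

In this paper we show that, under standard assumptions, it does not, and we find the exponent that is lost. In the table, $p$, the rational number $\beta\in(0,1)$, and $\epsilon>0$ are arbitrary constants.

| Problem | Achievable ratio | Unachievable ratio | Unless |
|---|---|---|---|
| $\mathrm{DT}_p$, $0<p<1$ | $O(n^{p(1-p)}\log n)$ | $n^{p(1-p)-\epsilon}$ | **FPT=W[2]** |
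| $\mathrm{DT}_p$ with weighted tests, $0\le p<1$ | $O(n^{1-p}\log n)$ | $n^{1-p-\epsilon}$ | **FPT=W[2]** |
| Tree size, at most $B=\lfloor n^\beta\rfloor$ items per leaf | $O(\min\{B,n/B\}\log n)$ | $n^{-\epsilon}\min\{B,n/B\}$ | **FPT=W[2]** |
| $\mathrm{DT}_p$, $p>1$ | $(1+1/p)^{p+1}+\epsilon$ | $(1+1/p)^{p+1}-\epsilon$ | **P=NP** |

The first two rows hold for every nonnegative, nondecreasing, concave $\varphi$ with $\varphi(1)=1$. The quantities $n^{p(1-p)}$ and $n^{1-p}$ then become $\varphi(n/\varphi(n))$ and $n/\varphi(n)$. The upper bounds in these rows follow from [1] in a few lines. Our main contribution is that, unless **FPT=W[2]**, no efficient algorithm improves on them by a factor $n^\epsilon$, even though the greedy algorithm never looks at $\varphi$. We also show that for $0<p<1$ and $\delta<1$ there is no $2^{\log^\delta n}$-approximation unless **NP** is quasi-polynomial.

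Most earlier work on DT concerns $p=1$. Kosaraju, Przytycka and Borgstrom [17] gave an $O(\log n)$ bound for the greedy algorithm, and Li, Liang and Mussmann [18] improved it to $O(\log n/\log\log n)$ for unit weights. Constant-factor hardness is proved in [1, 7]. We add nothing at $p=1$. Other cost models for testing include costs exponential in the depth of a leaf [6] and discounts for running several *tests* together [15]. Functions of subtree sizes appear in the study of random trees [12] and in hierarchical clustering [8]. We know of no earlier approximation bounds for $\mathrm{DT}_p$ with $0<p<1$.

$\mathrm{DT}_\varphi$ resembles buy-at-bulk network design [4], in which an edge pays a concave function of the traffic it carries. With a single sink, that problem has a logarithmic approximation for all concave functions at once [13]. Items in a decision tree also travel from a common root and gain by traveling together. However, the tests determine which items can stay together, and a test that helps some items may scatter all the others. Our reduction exploits this.

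Our reduction also resembles those for ConDT. Alekhnovich et al. [2], building on Alekhnovich and Razborov [3], make a tree pay exponentially in the optimum of a parameterized covering problem. Koch, Strassle and Tan [16] do the same with a gap version of set cover. We borrow this idea, and like [3] we use universal sets. Those arguments bound the size of a tree or a proof. In DT there are no labels and all trees have the same size, so we make the cover control a different quantity: the number of separate places in the tree where a long chain of tests must be run.

Section 2 derives the upper bounds for concave costs, and Section 3 proves the lower bounds. Section 4 treats leaves that hold several items, and Section 5 treats $p>1$. We close with some open problems.

## 2 Approximating DT with Concave Costs

Throughout, $n\ge2$ and $\log$ is to base 2. Every internal node $S$ has two nonempty children $S^+$ and $S^-$ with $|S^+|\ge|S^-|$. When we describe a tree, a test that fails to split the current set is understood to be skipped, which can only lower the cost. An *$r(n)$-approximation* is a deterministic polynomial-time algorithm that returns a valid tree and, for all sufficiently large $n$, is within a factor $r(n)$ of optimal.

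A *concave cost* is a nondecreasing concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(1)=1$. Since $\varphi(0)\ge0$, it satisfies

$$\varphi(\lambda s)\le\lambda\varphi(s)\qquad\text{for all }\lambda\ge1.\tag{1}$$

In particular, for $1\le s\le n$,

$$1\le\varphi(s)\le s\le\frac{n}{\varphi(n)}\,\varphi(s).\tag{2}$$

At each node, the greedy algorithm chooses a test minimizing $w(S)/|S^+|+w(S)/|S^-|$. With unit weights this is a most even split.

**Theorem 1 ([1]).** *The greedy tree minimizes $\sum_S w(S)|S|$ to within a factor $\ln n+1$.*

**Theorem 2.** *For every concave cost $\varphi$, the greedy algorithm approximates $\mathrm{DT}_\varphi$ with unit weights within*

$$\varphi\Big((\ln n+1)\frac{n}{\varphi(n)}\Big)\le(\ln n+1)\,\varphi\Big(\frac n{\varphi(n)}\Big).$$

*Proof.* Let $\mathcal C^*$ be the optimal cost and let $\kappa=(\ln n+1)n/\varphi(n)$. By (2), an optimal tree has total external path length at most $\mathcal C^*n/\varphi(n)$. By Theorem 1, the sizes of the $n-1$ internal nodes of the greedy tree sum to at most $\kappa\mathcal C^*$. Since $\mathcal C^*\ge n-1$, Jensen's inequality and (1) bound the greedy cost by

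$$(n-1)\,\varphi\Big(\kappa\frac{\mathcal C^*}{n-1}\Big)\le\varphi(\kappa)\,\mathcal C^*.$$

The inequality in the statement is again (1). □

The first bound equals $1$ for tree size and $\ln n+1$ for path length. For $\varphi(s)=\sqrt s$ it is about $n^{1/4}$.

### 2.1 Weighted Tests

With weights, the optimal cost no longer dominates a fixed charge for each greedy node, and the guarantee is weaker.

**Theorem 3.** *For every concave cost $\varphi$, the greedy algorithm approximates $\mathrm{DT}_\varphi$ with weighted tests within $(\ln n+1)\,n/\varphi(n)$.*

*Proof.* Let $S$ range over the internal nodes of the greedy tree and $Y$ over those of an optimal tree. By (2) and Theorem 1,

$$\sum_S w(S)\varphi(|S|)\le\sum_S w(S)|S|\le(\ln n+1)\sum_Y w(Y)|Y|\le(\ln n+1)\frac n{\varphi(n)}\sum_Y w(Y)\varphi(|Y|).\qquad\square$$

## 3 Approximating DT with Concave Costs is Hard

In this section we show that Theorems 2 and 3 cannot be improved by a factor $n^\epsilon$ unless **FPT=W[2]**. That equality would mean that one can decide whether a set system has a cover of size $k$ in time $f(k)$ times a polynomial, for some computable $f$. We use two known results.

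**Theorem 4 ([19], Theorem 12 and its proof).** *For every constant $c\ge1$, it is **W[2]**-hard, with parameter $k$, to distinguish set systems that have a cover of size at most $k$ from those that have no cover of size at most $ck$.*

**Theorem 5 ([20]).** *For $2\le h\le M$ there is a set $Z\subseteq\{0,1\}^M$ of size at most $2^hh^{O(\log h)}\log M$ whose projection onto any $h$ coordinates is all of $\{0,1\}^h$. It can be constructed in time polynomial in $2^h$ and $M$.*

The idea is easiest to see for $\varphi(s)=s^p$. We group the items into blocks of size $L=n^{1-p}$, where a test can detach only one item from a block. Each block therefore needs a chain of about $L$ tests. If all blocks share one chain, the chain costs about $Ln^p=n$. If each block has its own chain, the chains cost about $(n/L)L^{1+p}=n\cdot n^{p(1-p)}$. We arrange that a small cover lets the blocks share a few chains, while without one the number of chains is within a factor $n^\epsilon$ of the number of blocks.

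### 3.1 Reduction from Set Cover to DT

Let $A_1,\dots,A_M$ be sets with union $U$. Given $Z\subseteq\{0,1\}^M$ and an integer $L\ge2$, define an instance $X(Z,L)$ of DT as follows.

The items are the triples $(u,z,\ell)$ with $u\in U$, $z\in Z$ and $1\le\ell\le L$. The $L$ items sharing $u$ and $z$ form the *block* $(u,z)$. There are $G=|U||Z|$ blocks and $n=GL$ items. There are two kinds of tests.

- For $1\le i\le M$ and $0\le j\le L$ there is a *set test* with *index* $i$:
$$t_{i,j}(u,z,\ell)=\begin{cases}1-z_i&\text{if }u\in A_i\text{ and }\ell=j,\\ z_i&\text{otherwise.}\end{cases}$$
Note that $t_{i,0}$ returns $z_i$ on every item.
- For each block there is a *block test*, which returns 1 exactly on that block.

Block tests separate items of different blocks. The item $(u,z,\ell)$ is separated from the rest of its block by $t_{i,\ell}$ for any $A_i$ containing $u$. So the instance is valid. Put $Q=2M+|U|$.

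**Lemma 1.** *Suppose the sets $A_i$, $i\in I$, cover $U$, where $|I|=k$. For $\sigma\in\{0,1\}^I$, let $n_\sigma$ be the number of items whose vector $z$ agrees with $\sigma$ on $I$. Then $X(Z,L)$ has a tree whose internal nodes consist of*

1. *for each $\sigma$ with $n_\sigma>0$, at most $kL$ nodes of size at most $n_\sigma$, and*
2. *other nodes, whose sizes sum to at most $Qn$.*

*For a concave cost $\varphi$, this tree costs at most $Qn+kL\sum_{\sigma:\,n_\sigma>0}\varphi(n_\sigma)$.*

*Proof.* First apply the tests $t_{i,0}$ for $i\in I$, which sort the items by $\sigma$. To the class of $\sigma$, apply the $kL$ tests $t_{i,j}$ with $i\in I$ and $j\ge1$ in turn, always continuing along the branch $\sigma_i$. These chains are the nodes of the first kind.

Every item leaves its chain, because its element $u$ is covered. The items that leave at $t_{i,j}$ all have third coordinate $j$. To these items apply $t_{1,0},\dots,t_{M,0}$, which determine $z$, and then at most $|U|$ block tests, which determine $u$.

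Outside the chains, each item meets at most $k+M+|U|\le Q$ tests. This proves the bound on the other nodes, and the cost bound follows from $\varphi(s)\le s$. □

The *spread* of a tree is the largest number of pairwise disjoint nodes that each contain a whole block. It equals the number of nodes that contain a whole block and have no child that does, so it is easy to compute. For use in Section 4, the next two lemmas also allow trees whose leaves hold several items.

Say that $Z$ *realizes* $\Pi\subseteq\{0,1\}^h$ if, for every $\pi\in\Pi$ and every sequence of distinct indices $i_1,\dots,i_h$, some $z\in Z$ has $z_{i_r}=\pi_r$ for all $r$.

**Lemma 2.** *Let $1\le h\le M$. Suppose that no $h$ of the sets cover $U$ and that $Z$ realizes $\Pi\subseteq\{0,1\}^h$. Then every tree for $X(Z,L)$ with fewer than $L$ items in each leaf has spread at least $|\Pi|$.*

*Proof.* For each $\pi\in\Pi$, walk down from the root as follows. At a block test, take branch 0. At a set test whose index is the $r$th distinct index seen on the walk, take branch $\pi_r$. Stop just after taking the branch for the $h$th distinct index, or on reaching a leaf.

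Let $i_1,\dots,i_h$ be the distinct indices in order of appearance, padded with the smallest unused indices if the walk saw fewer than $h$. Choose $z^\pi\in Z$ with $z^\pi_{i_r}=\pi_r$ for all $r$. Choose $u^\pi$ outside $A_{i_1}\cup\dots\cup A_{i_h}$.

At every set test on the walk, all items of the block $(u^\pi,z^\pi)$ give the answer that the walk follows. So there are two cases.

- (a) The walk applies the block test of $(u^\pi,z^\pi)$. Let $S_\pi$ be the 1-child of that test. It is exactly this block.
- (b) The walk does not apply that test. Let $S_\pi$ be the last node of the walk. It contains the whole block, so it is not a leaf, and therefore the walk saw $h$ distinct indices.

It remains to show that $S_\pi$ and $S_{\pi'}$ are disjoint when $\pi\ne\pi'$. Let $r$ be the first position where the two patterns differ. The walks coincide until they meet an $r$th distinct index or end together at a leaf. Either way they have the same $i_r$, so $z^\pi\ne z^{\pi'}$. If both walks are in case (a), then $S_\pi$ and $S_{\pi'}$ are different blocks.

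Otherwise, say the walk for $\pi$ is in case (b). It meets an $r$th distinct index, so the walks part at some node $V$, and $S_\pi$ is contained in one child of $V$. The node $S_{\pi'}$ is either contained in the other child of $V$ or is the 1-child of a block test above $V$. In the latter case it is disjoint from $V$, because both walks took branch 0 at that test. □

**Lemma 3.** *A tree for $X(Z,L)$ with spread $g$ and at most $B<L$ items per leaf has at least $g(L-B)$ internal nodes. If $B=1$, then at least $g$ of its nodes use set tests, and its cost under a concave cost $\varphi$ is at least $gL\varphi(L)/2$.*

*Proof.* Every test is constant on all but at most one item of each block. Hence a node containing a whole block starts a downward path of nodes with at least $L,L-1,\dots,B+1$ items, all of them internal. Paths starting at disjoint nodes share no node.

If $B=1$, then by (1) each path costs at least

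$$\sum_{s=2}^L\varphi(s)\ge\frac{\varphi(L)}L\sum_{s=2}^Ls\ge\frac{L\varphi(L)}2.$$

Each of the $g$ subtrees also contains a set test, because block tests never split a block. □

We now fix the parameters. Decreasing $\epsilon$ only strengthens our theorems, so assume that $1/\epsilon$ is an integer, and let $c=8/\epsilon$. Take an instance from Theorem 4 with $M_0$ sets, universe $U_0$ and parameter $k_0\ge1$. We may assume that every element lies in some set. Let $Q_0=2M_0+|U_0|$.

Form the disjoint union of $\tau=\lceil(\log Q_0)/k_0\rceil$ copies of the instance, and put $k=\tau k_0$ and $h=ck$. A *yes* instance now has a cover of size at most $k$, and a *no* instance has no cover of size at most $h$. Moreover,

$$\log Q_0\le k\le k_0+\log Q_0.$$

If $h>M$, the instance cannot be a no instance. If $k$ is below a given constant, the instance has constant size. So assume that $h\le M$ and that $k$ is large.

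Let $Z$ be given by Theorem 5. It realizes $\{0,1\}^h$. Since $M\le Q=\tau Q_0\le k2^k$, for large $k$ we have $2^h\le|Z|\le2^{h+k}$. Thus, for every $L$,

$$Q\le k2^k\le4^k,\qquad 2^h\le G\le2^{h+3k},\qquad n^{-\epsilon}\le2^{-\epsilon h}=2^{-8k}.\tag{3}$$

Time polynomial in $G$ is $2^{O(k_0)}Q_0^{O(1)}$. Distinguishing yes from no instances in that time would therefore give **FPT=W[2]**.

**Theorem 6.** *Let $\varphi$ be a concave cost and let $\epsilon>0$. Unless **FPT=W[2]**, $\mathrm{DT}_\varphi$ with unit weights has no $n^{-\epsilon}\varphi(n/\varphi(n))$-approximation. In particular, for $0<p<1$, $\mathrm{DT}_p$ then has no $n^{p(1-p)-\epsilon}$-approximation.*

*Proof.* Suppose such an algorithm exists. Run it on $X(Z,L)$ for every $L$ from 2 to $G^{1/\epsilon}$, and accept if some returned tree has spread less than $2^h$. This takes time polynomial in $G$ and does not require evaluating $\varphi$. By Lemma 2, we never accept a no instance.

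Consider a yes instance. An approximation ratio is at least 1, so for all large $n$,

$$\varphi(n)\ge\varphi(n/\varphi(n))\ge n^\epsilon.$$

Hence there is a least $L\ge2$ with $\varphi(GL)\ge G$, and it is at most $G^{1/\epsilon}$. For this $L$ we have $\varphi(n)\le2G$. This follows from (2) if $L=2$, and from minimality and (1) otherwise. We also have $n/\varphi(n)\le L$, so the approximation ratio is at most $2^{-8k}\varphi(L)$.

By Lemma 1 and (3), the optimal cost is at most

$$Qn+kL\cdot2^k\cdot2G\le3\cdot4^kGL.$$

The returned tree therefore costs at most

$$2^{-8k}\varphi(L)\cdot3\cdot4^k\cdot2^{h+3k}L=3\cdot2^{-3k}\cdot2^hL\varphi(L)<2^hL\varphi(L)/2.$$

By Lemma 3, its spread is less than $2^h$, and we accept. □

### 3.2 Hardness of Approximation with Weighted Tests

When weights are allowed, one expensive test can take the place of a long chain.

**Theorem 7.** *Let $\varphi$ be a concave cost and let $\epsilon>0$. Unless **FPT=W[2]**, $\mathrm{DT}_\varphi$ with weighted tests has no $n^{1-\epsilon}/\varphi(n)$-approximation, even if all weights are $1$ or $n^2$.*

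*Proof.* Use $X(Z,2)$ with the parameters of (3), so that $n=2G$. Give block tests weight 1 and set tests weight $n^2$. In a no instance, Lemmas 2 and 3 show that every tree has at least $2^h$ nodes using set tests.

In a yes instance with cover $I$, apply the tests $t_{i,1}$, $i\in I$, on all branches. This uses at most $2^k-1$ nodes and separates the two items of every block. Finish with block tests, using fewer than $n$ nodes of cost at most $n$ each. The total cost is at most $2^kn^2\varphi(n)$.

The supposed algorithm then returns a tree of cost at most $2^kn^2\cdot n^{1-\epsilon}$. The number of its nodes that use set tests is at most

$$2^kn^{1-\epsilon}\le2^k\cdot2^{h+3k+1}\cdot2^{-8k}<2^h.$$

Counting these nodes distinguishes the two cases. □

### 3.3 Hardness of Approximation Unless NP is Quasi-Polynomial

Adler and Heeringa observe that the squaring technique of Hancock et al. [14] does not amplify a gap for $\mathrm{DT}_1$. For $0<p<1$, amplification of the same strength is available. We only need a different choice of $Z$.

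**Theorem 8.** *For fixed $0<p<1$ and $0<\delta<1$, $\mathrm{DT}_p$ has no $2^{\log^\delta n}$-approximation unless $\mathbf{NP}\subseteq\mathrm{DTIME}[2^{\mathrm{polylog}\,n}]$.*

*Proof.* It is **NP**-hard to distinguish set systems with a cover of size at most $k_0$ from those with no cover of size at most $2k_0$ (see, e.g., [9]). Define $Q_0$ as before. Fix an integer $a$ with $a/(a+1)>p$, and take $Q_0^a$ disjoint copies. Then $Q=Q_0^{a+1}$ and $k=Q_0^ak_0\ge Q^{a/(a+1)}$. Put $h=2k$. As before, we may assume that $h\le M$ and that $Q$ is large.

Fix an integer $r\ge2$ with $\delta(r+1)<r$, and let $d=\lceil\log Q\rceil^r$. Let $Z$ consist of all vectors in $\{0,1\}^M$ with at most $d$ ones. It realizes the set $\Pi$ of vectors in $\{0,1\}^h$ with exactly $d$ ones, and

$$|\Pi|=\binom{2k}d\ge2^d\binom kd.$$

Let $L=G^{\lceil1/p\rceil}$, so that $G\le L^p$. The instance has quasi-polynomial size, with $\log n=O(d\log Q)$.

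In a no instance, Lemmas 2 and 3 show that every tree costs at least $2^{d-1}\binom kdL^{1+p}$.

In a yes instance, pad the cover to exactly $k$ sets and apply Lemma 1. A pattern $\sigma$ with $n_\sigma>0$ has $d-b$ ones for some $0\le b\le d$, and then $n_\sigma\le|U|LQ^b$. The number of such patterns is

$$\binom k{d-b}\le\binom kd\Big(\frac d{k-d}\Big)^b.$$

For large $Q$ we have $dQ^p/(k-d)\le1/2$, so

$$\sum_\sigma n_\sigma^p\le\binom kd(|U|L)^p\sum_{b\ge0}\Big(\frac{dQ^p}{k-d}\Big)^b\le2\binom kd|U|L^p.$$

Also $Qn=QGL\le QL^{1+p}$. Hence the optimal cost is at most

$$(Q+2k|U|)\binom kdL^{1+p}\le Q^2\binom kdL^{1+p}.$$

The two cases differ by a factor of at least $2^{d-1}/Q^2$. Both $\log Q$ and $\log^\delta n$ are $o(d)$, so this factor exceeds $2^{\log^\delta n}$ for large $Q$. The algorithm therefore returns a tree of spread less than $|\Pi|$ exactly on the yes instances. □

## 4 Bounds on Approximating Tree Size

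Tree size is trivial for DT because each leaf holds exactly one item. Suppose instead that a leaf may hold up to $B$ items, as when it is a page of an index or a short list of diagnoses. We call the problem of minimizing the number of leaves BucketDT. The greedy algorithm now stops at sets of at most $B$ items. Its analysis uses a standard observation.

**Lemma 4.** *Let $S$ be an internal node of the greedy tree for unit weights. Walk down any other tree for the same instance, always taking the answer that a majority of $S$ gives to the current test. After $d$ steps, the current node contains at least $|S|-d|S^-|$ items of $S$.*

*Proof.* The greedy split is a most even one, so at most $|S^-|$ items of $S$ give the minority answer to any test. □

**Theorem 9.** *For $1\le B<n$, the greedy algorithm approximates BucketDT within $\min\{B,(\ln n+1)\,n/B\}$.*

*Proof.* Let an optimal tree have $s\ge2$ leaves. The greedy tree has at most $n\le Bs$ leaves, which gives the first bound.

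Let $S$ be an internal greedy node. In the optimal tree, the walk of Lemma 4 reaches a leaf within $s-1$ steps, so $|S^-|\ge(|S|-B)/(s-1)$. Both children $S'$ of $S$ therefore satisfy

$$|S'|-B\le\Big(1-\frac1{s-1}\Big)(|S|-B).$$

It follows that every internal node has depth less than $(s-1)\ln n$. Each depth contains at most $n/B$ internal nodes. So the number of leaves is at most

$$\frac nB\big((s-1)\ln n+1\big)+1\le\frac nB(\ln n+1)s.\qquad\square$$

**Theorem 10.** *Fix a rational $0<\beta<1$ and $\epsilon>0$. Unless **FPT=W[2]**, BucketDT with $B=\lfloor n^\beta\rfloor$ has no $n^{-\epsilon}\min\{B,n/B\}$-approximation.*

*Proof.* Use $X(Z,L)$ with the parameters of (3), where $L$ is the least positive integer with $L\ge2(GL)^\beta$. This $L$ is polynomial in $G$. By minimality $L<2n^\beta+1$, so

$$2B\le L\le2B+2\le4B\qquad\text{and}\qquad n/B\le4G.$$

In a no instance, Lemmas 2 and 3 show that every solution has more than $2^hB$ leaves.

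In a yes instance, take the tree of Lemma 1 and cut it off at nodes with at most $B$ items. At most $2^kkL\le4\cdot4^kB$ internal nodes of the first kind remain, and at most $Qn/B\le4\cdot4^kG$ of the second kind. So the optimum is at most $5\cdot4^k(B+G)$. Since $(B+G)\min\{B,4G\}\le5BG$, the supposed algorithm returns a tree with at most

$$25\cdot4^kBG\,n^{-\epsilon}\le25\cdot2^{-3k}\cdot2^hB<2^hB$$

leaves. Counting leaves distinguishes the two cases. □

## 5 Tight Bounds on Approximating DT with Convex Costs

We now fix $p>1$, take unit weights, and write $\gamma=(1+1/p)^{p+1}$. The case $p=2$ has a natural interpretation. As noted in [1], the path to each leaf solves an instance of min-sum set cover (MSSC) on the other $n-1$ items. The sum of these $n$ objectives is $\sum_S|S|(|S|-1)$, and adding the total external path length gives the cost in $\mathrm{DT}_2$. Its threshold is $27/8$.

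Our algorithm takes two ideas from Li, Liang and Mussmann [18]: balanced and unbalanced splits are charged separately, and the top of the tree is found by exhaustive search.

**Theorem 11.** *For fixed $p>1$ and $\epsilon>0$, $\mathrm{DT}_p$ has a $(\gamma+\epsilon)$-approximation.*

*Proof.* Fix a small $\eta>0$. We first bound the greedy cost up to an additive term.

*Claim.* There is a constant $K=K(p,\eta)$ such that, on every instance with $n$ items and optimal cost $\mathcal C^*$, the greedy tree costs at most $(1+\eta)\gamma\,\mathcal C^*+Kn^p$.

*Proof.* For an internal greedy node $S$, let

$$\Delta(S)=|S|^p-|S^+|^p-|S^-|^p=|S|^pf(|S^-|/|S|),\qquad\text{where }f(x)=1-(1-x)^p-x^p.$$

These quantities are nonnegative, and their sum over the subtree of a node $S$ is at most $|S|^p$.

The function $f$ is increasing on $[0,1/2]$, with $f(0)=0$ and $f'(0)=p$. Choose $0<x_0<1/2$ such that $f(x)\ge px/(1+\eta)$ on $[0,x_0]$. Call $S$ *balanced* if $|S^-|>x_0|S|$. A balanced node costs at most $\Delta(S)/f(x_0)$. So the balanced nodes cost at most $Kn^p$ in total, where $K=1/f(x_0)$.

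Now let $S$ be unbalanced, and put $\theta=p/(p+1)$. Say that a node $Y$ of the optimal tree *holds* $S$ if $|Y\cap S|>\theta|S|$. Such a node is internal, because $\theta|S|>1$. By Lemma 4, at least $(1-\theta)|S|/|S^-|$ nodes hold $S$. Hence

$$|S|^p\le\frac1{1-\theta}\sum_{Y\text{ holds }S}|S^-||S|^{p-1}\le\frac{1+\eta}{p(1-\theta)}\sum_{Y\text{ holds }S}\Delta(S).$$

Fix $Y$, and let $S_1,S_2,\dots$ be the topmost internal greedy nodes that it holds. They are disjoint, so $\sum_i|S_i|\le|Y|/\theta$. Every internal greedy node held by $Y$ lies in one of their subtrees. Therefore

$$\sum_{S:\,Y\text{ holds }S}\Delta(S)\le\sum_i|S_i|^p\le(|Y|/\theta)^p.$$

Summing over $Y$, the unbalanced nodes cost at most $\frac{1+\eta}{p(1-\theta)\theta^p}\,\mathcal C^*=(1+\eta)\gamma\,\mathcal C^*$. □

Choose $\alpha>0$ with $K\alpha^{p-1}\le\eta$. The algorithm enumerates all partial trees with at most $K/(\eta\alpha^p)$ internal nodes, including the one with none. It completes each greedily and returns the cheapest result. There are polynomially many candidates. Their costs need only be compared to within a factor $1+\eta$.

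If $\mathcal C^*\ge Kn^p/\eta$, the plain greedy tree costs at most $((1+\eta)\gamma+\eta)\mathcal C^*$.

Otherwise, an optimal tree has at most $K/(\eta\alpha^p)$ internal nodes of size at least $\alpha n$, and they form one of the enumerated partial trees. Apply the claim to each leaf $S$ of this partial tree that has more than one item. Each has size less than $\alpha n$, so the additive terms total at most

$$K\sum_S|S|^p\le K\alpha^{p-1}n^p\le\eta\,\mathcal C^*,$$

where we used $\mathcal C^*\ge n^p$. We obtain the same bound as before. Taking $\eta$ small proves the theorem. □

### 5.1 Hardness of Approximation for Convex Costs

The lower bound adapts the argument of Feige, Lovász and Tetali [11] for MSSC, which combines scaled copies of one set system. Reductions from MSSC to DT appear in [7]. The constant $\gamma$ is the threshold found by Bansal et al. [5] for $\ell_p$ norms of cover times, with $1/p$ in place of $p$. We start from the following consequence of Feige's reduction.

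**Theorem 12 ([10, 11]).** *Fix $c_0,\eta>0$. Given an integer $t$ and a system of sets of size $N/t$ whose union has $N$ elements, it is **NP**-hard to distinguish the following cases.*

- *Yes: some $t$ of the sets cover all elements.*
- *No: for every $x\le c_0t$, any $x$ sets cover at most a fraction $1-(1-1/t)^x+\eta$ of the elements.*

**Theorem 13.** *For fixed $p>1$ and $\epsilon>0$, $\mathrm{DT}_p$ has no $(\gamma-\epsilon)$-approximation unless **P=NP**.*

*Proof.* Let $q=1+1/p$, and let $J$ be a large constant. Asymptotic notation refers to $J\to\infty$ with $p$ fixed.

Apply Theorem 12 with $\eta=1/(2J^2)$ and $c_0=2\ln J$. We may assume $t\ge J^2$, since otherwise exhaustive search decides the instance. We have $(1-1/t)^x\ge e^{-x/t}-1/(2t)$. So in a no instance, any $x$ sets leave at least a fraction

$$e^{-x/t}-J^{-2}\tag{4}$$

of the elements uncovered. This also holds for $x>c_0t$, where the expression is negative.

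Take $J$ disjoint copies of the set system. In copy $i$, replace each element by $\lfloor J^2i^{-q}\rfloor\ge1$ items. Each copy of a set is a test, returning 1 on its items. Number the items of each such set from 0, and for each bit position add a test that returns 1 on the items of that set whose number has that bit equal to 1. These tests distinguish all items. Put $\Lambda=J^2N$, and note that $n=O(\Lambda)$.

*Claim.* A yes instance has a tree of cost at most $(p^p+o(1))\,t\Lambda^p\ln J$.

*Proof.* Along the 0-branches, apply the $t$ sets of the cover in copy 1, then those in copy 2, and so on. While copy $j$ is being covered, the current node has at most

$$\Lambda\sum_{i\ge j}i^{-q}\le\Lambda\,p\,j^{-1/p}\Big(1+\frac1{pj}\Big)$$

items. This path therefore costs at most $t\Lambda^pp^p(\ln J+O(1))$.

The sets of the cover are disjoint, so each leaves the path whole. Split a set of $s$ items by its bit tests, lowest bit first. An internal node at depth $d$ of this subtree has at most $2s/2^d$ items, so the subtree costs $O(s^p)$. Together these subtrees cost $O(n^p)=O(\Lambda^p)$. □

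*Claim.* In a no instance, every tree costs at least $(q(1+p)^p-o(1))\,t\Lambda^p\ln J$.

*Proof.* Follow the 0-branches from the root. Fix an integer $j$ with $\ln J\le j\le J/\ln J$, and consider a node on this path at depth $x\le qjt$. Suppose $ty_i$ of the tests above it belong to copy $i$, so that $\sum_iy_i\le qj$. Each test returns 1 only within a single set. By (4), and allowing for rounding, the node has at least

$$\Lambda\Big(\sum_{i=1}^Ji^{-q}e^{-y_i}-\frac2J\Big)$$

items. The inequality $e^v\ge1+v$ gives

$$i^{-q}e^{-y_i}\ge\begin{cases}j^{-q}\big(1+q\ln(j/i)-y_i\big)&\text{if }i\le j,\\ i^{-q}-j^{-q}y_i&\text{if }i>j.\end{cases}$$

Since $\sum_{i\le j}\ln(j/i)=j-O(\ln j)$, summing yields

$$\sum_{i=1}^Ji^{-q}e^{-y_i}\ge j^{-q}\big(j-O(\ln j)\big)+\sum_{i=j+1}^Ji^{-q}\ge(1+p-o(1))\,j^{-1/p},$$

uniformly over our range of $j$. In that range we also have $2/J=o(j^{-1/p})$.

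So every node on the path at depth at most $qjt$ has at least $(1+p-o(1))\Lambda j^{-1/p}\ge2$ items. In particular, the path does not end at any such depth. The nodes with depth in $(q(j-1)t,\,qjt]$ number at least $qt-1$, and together they cost at least $(q(1+p)^p-o(1))\,t\Lambda^p/j$. The sum of $1/j$ over our range is $(1-o(1))\ln J$, which proves the claim. □

The ratio of the two bounds tends to $q(1+p)^p/p^p=\gamma$. Choosing $J$ large enough proves the theorem. □

## 6 Open Problems and Discussion

We have shown that changing only the measure can make DT polynomially hard to approximate, assuming **FPT≠W[2]**. The best exponent of the ratio is then $p(1-p)$. It vanishes at tree size and at total external path length, the two measures compared in [1], and it is positive everywhere between them. Throughout this range, the greedy tree attains it.

The main question we leave is whether these exponents can be derived from **P≠NP** alone. Our reduction takes time exponential in the size of the cover. The variant in Theorem 8 avoids this, but its gap is smaller than any polynomial.

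A second question concerns the factor $n^\epsilon$ between our bounds. Because of it, Theorems 6 and 10 say nothing when the upper bound is already $n^{o(1)}$, as it is for $\varphi(s)=\log(1+s)$ or for leaves of constant capacity. Finally, the proof of Theorem 11 uses unit weights, and we have not determined the threshold for convex costs with weighted tests.

## References

1. M. Adler and B. Heeringa. Approximating optimal binary decision trees. In *APPROX-RANDOM*, pages 1–9, 2008.
2. M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, and T. Pitassi. Learnability and automatizability. In *FOCS*, pages 621–630, 2004.
3. M. Alekhnovich and A. A. Razborov. Resolution is not automatizable unless W[P] is tractable. *SIAM Journal on Computing*, 38(4):1347–1363, 2008.
4. B. Awerbuch and Y. Azar. Buy-at-bulk network design. In *FOCS*, 1997.
5. N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. In *SODA*, 2021. arXiv:2007.09172.
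6. G. Bellala, S. Bhavnani, and C. Scott. Query learning with exponential query costs. arXiv:1002.4019, 2010.
7. V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, and M. K. Mohania. Decision trees for entity identification: approximation algorithms and hardness results. *ACM Transactions on Algorithms*, 7(2), 2011.
8. S. Dasgupta. A cost function for similarity-based hierarchical clustering. In *STOC*, 2016.
9. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
10. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
11. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.
12. J. A. Fill and N. Kapur. Limiting distributions for additive functionals on Catalan trees. *Theoretical Computer Science*, 326:69–102, 2004.
13. A. Goel and D. Estrin. Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk. In *SODA*, 2003.
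14. T. Hancock, T. Jiang, M. Li, and J. Tromp. Lower bounds on learning decision lists and trees. *Information and Computation*, 126(2):114–122, 1996.
15. B. Harris, V. Nagarajan, and R. Tan. Sequential testing with subadditive costs. arXiv:2501.18010, 2025.
16. C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023. arXiv:2210.06375.
17. S. R. Kosaraju, T. M. Przytycka, and R. Borgstrom. On an optimal split tree problem. In *WADS*, 1999.
18. R. Li, P. Liang, and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In *SODA*, 2020. arXiv:1906.11385.
19. B. Lin, X. Ren, Y. Sun, and X. Wang. Constant approximating parameterized k-SetCover is W[2]-hard. In *SODA*, 2023. arXiv:2202.04377.
20. M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, pages 182–191, 1995.
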